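\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=31mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\fd}{\mathfrak d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Per}{Per}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{How many derivatives does a regularized\\ transport potential have?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

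\begin{abstract}
Optimal transport with an $L^p$ penalty, $1<p\le2$, has sparse plans, and its potentials are known to have bounded second derivatives. We ask how much further their interior regularity goes when the marginals have smooth positive densities on convex bodies.

The answer is governed by the number $n$ of steps along the support of the plan that it takes to reach the boundary. A point of depth $n$ has Sobolev exponent at least $\frac32+n\big(\frac1{p-1}+\frac{d-1}2\big)$, with equality wherever the depth jumps. On smooth uniformly convex domains these singular fronts become dense as the regularization parameter $\e$ tends to zero. Thus, unlike the entropic and the unregularized potentials, the $L^p$ potentials eventually fail to be smooth on any given open set. Their number of derivatives there is asymptotic to $\e^{-1/(d(p-1)+2)}$ times the distance to the boundary in an explicit Riemannian metric. The same law holds for the boundaries of the sections of the support.
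\end{abstract}

\section{Introduction}

Let $\lambda,\mu$ be probability measures on $\R^d$ with compact supports $\Omega_0,\Omega_1$, and let $\Pi(\lambda,\mu)$ be the set of their couplings. For $p\in(1,2]$ and $\e>0$, regularized optimal transport is the problem
\begin{equation}\label{ROT}\tag{ROT}
\inf_{\pi\in\Pi(\lambda,\mu),\ \pi\ll\lambda\otimes\mu}\ \int\frac12\|x-y\|^2\dd\pi+\e\int h_p\Big(\frac{\mathrm d\pi}{\mathrm d(\lambda\otimes\mu)}\Big)\dd(\lambda\otimes\mu),
\end{equation}
with $h_p(z)=\frac{z^p-1}{p-1}$. Put $q=\frac p{p-1}$. The minimizer $\pi_\e$ has density $(\xi/q\e)_+^{q-1}$ with respect to $\lambda\otimes\mu$, where
\[
\xi(x,y)=\langle x,y\rangle-\varphi_\e(x)-\psi_\e(y)
\]
and the convex potentials $\varphi_\e,\psi_\e$ solve
\begin{equation}\label{eq:system}
\int\xi(x,y)_+^{q-1}\dd\mu(y)=(q\e)^{q-1},\qquad \int\xi(x,y)_+^{q-1}\dd\lambda(x)=(q\e)^{q-1}
\end{equation}
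for all $x\in\Omega_0$ and $y\in\Omega_1$, respectively (see \cite[Propositions~4.1 and~4.2]{GGK}). These equations extend the potentials to $\R^d$. The support of $\pi_\e$ is described by the sections
\[
\cS_x=\{y\in\R^d:\xi(x,y)\ge0\},\qquad \cT_y=\{x\in\R^d:\xi(x,y)\ge0\}.
\]

The size of the sections is now well understood. After work on the scalar case \cite{GNscalar} and on self-transport \cite{WX1}, Gonz\'alez-Sanz, Gvalani and Koch \cite{GGK} used the Hessian bound of \cite{GK} to show that interior sections are comparable to balls of radius
\[
\ell=\e^{\frac1{d(p-1)+2}},
\]
and that the potentials are uniformly strongly convex in the interior. These estimates hold up to the boundary \cite{GN1,CKX}. For $p=2$, Gonz\'alez-Sanz and Nutz \cite{GN2} proved that the rescaled interior sections converge to ellipsoids and that $\nabla^2\varphi_\e$ converges.

All of these results stop at the second derivative, which \cite{GGK} computes by differentiating \eqref{eq:system} with Reynolds' transport theorem. \emph{If the data are smooth, can one keep differentiating, at least away from the boundary?} There are reasons to expect so. Entropic potentials are smooth for every $\e$, the unregularized potential $\varphi_0$ is smooth, and so is the explicit solution on the torus in \cite[Section~6]{GGK}. The only exceptional points we know of in the literature are the two points at which $\varphi_\e''$ may fail to exist when $d=1$ and $p=2$ \cite[Theorem~2.2]{GNscalar}, and these lie near the boundary.

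We show that the answer is no, and we count the derivatives. Call $x$ and $y$ neighbors if $(x,y)\in\supp\pi_\e$, and let the \emph{depth} $N_\e(x)$ be the least number of steps between neighbors that lead from $x$ to $\partial\Omega_0$ or $\partial\Omega_1$. Our first result, Theorem~\ref{thm:fronts}, says that each step is worth exactly
\[
\gamma=\frac1{p-1}+\frac{d-1}2
\]
derivatives. Near $x$, the potential belongs to $H^s$ for all $s<\frac32+\gamma N_\e(x)$, and this range is exact at every point where $N_\e$ jumps. The boundary therefore sends a nested family of singular fronts through the whole domain. They get weaker as they travel, but none of them vanishes anywhere.

Our second result, Theorem~\ref{thm:count}, locates the fronts as $\e\to0$. On every domain $O\Subset\Omega_0$, the number of derivatives of $\varphi_\e$ is finite for small $\e$, and it equals
\[
(1+o(1))\,\gamma\,\dist_g(O,\partial\Omega_0)\,\e^{-\frac1{d(p-1)+2}},
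\]
where $g$ is an explicit metric conformal to $\nabla^2\varphi_0$. Corollary~\ref{cor:sections} gives the same formula for the hypersurfaces $\partial\cS_x$, $x\in O$.

The gain of $\gamma$ derivatives comes from curvature. An inequality of \cite{GGK} implies that the hypersurface $\{\xi=0\}$ has nonvanishing rotational curvature in the sense of Phong and Stein \cite{PS}. The classical smoothing theorem for the associated Radon transform assumes that $\xi$ is smooth, which is false here, so we prove an estimate that needs only $C^{1,1}$ potentials. Its proof uses the wave packet scale, as in \cite{CF,Smith}, and we apply it in the spirit of Bony's paralinearization \cite{Bony}. To show that there is no further gain, one has to exclude cancellations and deal with corners and caustics of the fronts. We do both at once by showing that the singular part of the potential along the $n$th front has the sign $(-1)^n$. In one dimension, the resulting picture resembles the breaking points of delay differential equations \cite{BZ}.

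For Theorem~\ref{thm:count} we need the limit shape of the sections. For $p=2$ this is due to \cite{GN1,GN2}. We extend it to all $p\in(1,2]$, starting from the estimates of \cite{CKX} and using a symmetrization and a blow-up argument from \cite{GN2}.

\paragraph{Organization} Section~\ref{sec:notation} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} contains basic facts on the potentials and the depth, together with the two theorems that we quote. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:example} works out the constants for uniform marginals. The estimate for rough Radon transforms is proved in Appendix~\ref{app}.

\section{Notation}\label{sec:notation}

A domain is a nonempty connected open set, and $A\Subset B$ means that $\overline A$ is a compact subset of the interior of $B$. We write $\B(x,r)$ for an open ball and $|E|$ for Lebesgue measure. Measures are identified with their densities, extended by zero. For an open set $O$ we put $H^{s-}(O)=\bigcap_{\sigma<s}H^\sigma_{\rm loc}(O)$, where $H^\sigma$ is the $L^2$ Sobolev space. For noninteger $\beta$, $C^\beta$ is the H\"older class. Besides $\ell$ and $\gamma$, we use
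\[
a=q-1\ge1,\quad f(t)=t_+^a,\quad \kappa=(q\e)^a=q^a\ell^{2a+d},\quad \beta_n=1+n\gamma,\quad s_n=\tfrac32+n\gamma,
\]
with $f'(0)=0$. Note that $\gamma=a+\frac{d-1}2$. We often write $\varphi,\psi,N$ for $\varphi_\e,\psi_\e,N_\e$.

The letters $c,C$ denote positive constants, and $\lesssim$ is an inequality up to such a constant. In Sections~\ref{sec:quoted}, \ref{sec:count} and~\ref{sec:cor}, constants are independent of $\e$, which is assumed small. In Sections~\ref{sec:pot}, \ref{sec:depth} and~\ref{sec:fronts}, $\e$ is fixed and constants may depend on it.

\section{Main results}\label{sec:main}

The following hypothesis is in force throughout.
\begin{itemize}
\item[(H1)] $\Omega_0$ and $\Omega_1$ are compact convex sets with nonempty interior. The densities of $\lambda$ and $\mu$ on these sets extend to positive $C^\infty$ functions on neighborhoods of them.
\end{itemize}
A \emph{chain} of length $n\ge0$ is a sequence $z_0,\dots,z_n$, taken alternately from $\Omega_0$ and $\Omega_1$, in which any two consecutive points form a pair in $\supp\pi_\e$. For $x\in\Omega_0$, the depth $N_\e(x)$ is the least length of a chain that starts at $x$ and whose last point lies on the boundary of the set it is taken from. The depth $N'_\e(y)$ of $y\in\Omega_1$ is defined in the same way. Put
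\[
U_n=\{N_\e>n\},\qquad V_n=\{N_\e'>n\}.
\]
By Lemma~\ref{lem:depth}, these sets are open, $\operatorname{int}\Omega_0=U_0\Supset U_1\Supset\cdots$, and $U_n$ is empty for large $n$. For $n\ge1$ we call $\partial U_n$ the \emph{$n$th front}. It consists of the points of depth $n$ at which $N_\e$ is discontinuous. All statements about $\varphi_\e$ have counterparts for $\psi_\e$.

\begin{theorem}[Exact regularity on the fronts]\label{thm:fronts}
Let $d\ge1$, $p\in(1,2]$, $\e>0$ and $n\ge1$.
\begin{enumerate}
\item[(i)] On the open set $\{N_\e\ge n\}$, which contains the $n$th front, $\varphi_\e\in H^s_{\rm loc}$ for every $s<\frac32+n\gamma$.
\item[(ii)] No point of the $n$th front has a neighborhood on which $\varphi_\e$ is of class $H^{\frac32+n\gamma}$, or of class $C^\beta$ with $\beta>1+n\gamma$.
\end{enumerate}
\end{theorem}

The theorem needs neither smooth boundaries nor small $\e$. At points between two fronts it gives only the lower bound (i). We do not claim that the fronts exhaust the singular support.

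For the limit $\e\to0$ we add a second hypothesis.
\begin{itemize}
\item[(H2)] $\Omega_0$ and $\Omega_1$ are uniformly convex and have $C^\infty$ boundaries.
\end{itemize}
The optimal transport map $T=\nabla\varphi_0$ is then a $C^\infty$ diffeomorphism from $\Omega_0$ onto $\Omega_1$, up to the boundary \cite{Caffarelli,Urbas}. Define $R(x)>0$ and a Riemannian metric $g$ on $\Omega_0$ by
\begin{equation}\label{eq:metric}
R(x)^{2a+d}\sqrt{\lambda(x)\mu(T(x))}\int_{\B(0,1)}(1-\|w\|^2)^a\dd w=(2q)^a,\qquad g=\frac{\nabla^2\varphi_0}{R^2}.
\end{equation}

\begin{theorem}[Number of interior derivatives]\label{thm:count}
Assume {\rm(H2)} and let $\e\to0$.
\begin{enumerate}
\item[(i)] We have $\ell N_\e\to\dist_g(\cdot,\partial\Omega_0)$ uniformly on $\Omega_0$. Every point of $\Omega_0$ is within distance $C\ell$ of a front.
\item[(ii)] Let $O\Subset\Omega_0$ be a domain. For all small $\e$,
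\[
\varphi_\e\in H^s_{\rm loc}(O)\quad\Longleftrightarrow\quad s<\tfrac32+\gamma\min_ON_\e .
\]
In particular $\varphi_\e\notin C^\infty(O)$, and
\begin{equation}\label{eq:law}
\e^{\frac1{d(p-1)+2}}\,\max\{k\in\mathbb N:\varphi_\e\in C^k(O)\}\longrightarrow\gamma\,\dist_g(O,\partial\Omega_0).
\end{equation}
\end{enumerate}
\end{theorem}

The fronts are also visible in the support itself.

\begin{corollary}[Smoothness of the sections]\label{cor:sections}
Assume {\rm(H2)} and $d\ge2$, and let $O\Subset\Omega_0$ be a domain. Let $k_\e(O)$ be the supremum of the integers $k$ such that $\partial\cS_x$ is a $C^k$ hypersurface for every $x\in O$. Then $k_\e(O)$ is finite for small $\e$, and
\[
\e^{\frac1{d(p-1)+2}}\,k_\e(O)\longrightarrow\gamma\,\dist_g(O,\partial\Omega_0).
\]
\end{corollary}

\section{Preliminaries}\label{sec:prelim}

\subsection{The potentials}\label{sec:pot}

A \emph{weight} is a bounded measurable function $m\ge0$ with compact support and positive integral. Given a weight $m$ and a function $v$ continuous on $\supp m$, set
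\begin{equation}\label{eq:F}
F(x,t)=\int f\big(\langle x,y\rangle-t-v(y)\big)\,m(y)\dd y .
\end{equation}
This function is convex, and strictly decreasing in $t$ where it is positive. Hence $F(x,u(x))=\kappa$ defines a function $u=\cL(v,m)$ on $\R^d$. It is Lipschitz because $\supp m$ is bounded, and convex because its epigraph is $\{F\le\kappa\}$. The map $\cL$ is nonincreasing in $v$ and nondecreasing in $m$. We write
\begin{equation}\label{eq:zeta}
\zeta(x,y)=\langle x,y\rangle-u(x)-v(y),\qquad Z_x=\{y\in\supp m:\zeta(x,y)=0\}.
\end{equation}
The system \eqref{eq:system} reads $\varphi=\cL(\psi,\mu)$, $\psi=\cL(\varphi,\lambda)$, and these formulas define the extensions to $\R^d$, as in \cite[Proposition~3.1]{CKX}.

The next lemma is a variant of \cite[Proposition~4.3]{GGK} in which $v$ need not be convex.

\begin{lemma}\label{lem:C11}
Let $v\in C^1(\R^d)$ and $u=\cL(v,m)$. If $\nabla_y\zeta(x_0,\cdot)\neq0$ on $Z_{x_0}$, then $u$ is $C^{1,1}$ near $x_0$.
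\end{lemma}

\begin{proof}
Let $\nu_{x,t}$ be the image of $m\dd y$ under $y\mapsto\langle x,y\rangle-t-v(y)$. Cover $Z_{x_0}$ by finitely many balls, on each of which some directional derivative of $\zeta(x_0,\cdot)$ is bounded away from zero. By compactness and Fubini's theorem, $\nu_{x,t}$ has a bounded density on a fixed interval around $0$, uniformly for $(x,t)$ near $(x_0,u(x_0))$. For such $(x,t)$,
\[
\nabla F(x,t)=\int(y,-1)\,f'\big(\langle x,y\rangle-t-v(y)\big)\,m(y)\dd y.
\]
The function $f'$ is nondecreasing, and it is locally Lipschitz away from $0$. Therefore $\int[f'(\sigma+\delta)-f'(\sigma-\delta)]\dd\nu_{x,t}(\sigma)\lesssim\delta$ for small $\delta>0$, which shows that $\nabla F$ is Lipschitz near $(x_0,u(x_0))$. Since $\partial_tF<0$ there, the implicit function theorem applies.
\end{proof}

\begin{lemma}\label{lem:curv}
The potentials belong to $C^{1,1}_{\rm loc}(\R^d)$. For all $x\in\R^d$ we have $\nabla\varphi(x)\in\Omega_1$ and
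\begin{equation}\label{eq:Jensen}
\xi(x,\nabla\varphi(x))\ge\frac{a\kappa}{\int f'(\xi(x,y))\dd\mu(y)}>0,
\end{equation}
and symmetrically for $\psi$. Moreover,
\begin{equation}\label{eq:curv}
\langle\nabla_x\xi,\nabla_y\xi\rangle<0\quad\text{on }\{\xi=0\}.
\end{equation}
\end{lemma}

\begin{proof}
The concave function $\xi(x,\cdot)$ is positive somewhere, so its zero set is Lebesgue null. By dominated convergence, the function \eqref{eq:F} built from $(\psi,\mu)$ is differentiable at $(x,\varphi(x))$. It follows that the Lipschitz function $\varphi$ is differentiable at $x$, and that $\nabla\varphi(x)$ is the barycenter of the measure $f'(\xi(x,\cdot))\mu$. In particular $\nabla\varphi(x)\in\Omega_1$, and $\varphi$ is $C^1$ by convexity. Jensen's inequality gives \eqref{eq:Jensen}, as in \cite[Section~5.1]{GGK}. The same arguments apply to $\psi$.

If $\xi(x,y)=0$, concavity gives
\[
0<\xi(x,\nabla\varphi(x))\le\langle\nabla_y\xi(x,y),\nabla\varphi(x)-y\rangle=-\langle\nabla_y\xi(x,y),\nabla_x\xi(x,y)\rangle .
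\]
This is \eqref{eq:curv}. Lemma~\ref{lem:C11} now yields the $C^{1,1}$ regularity.
\end{proof}

Since $\nabla_x\nabla_y\xi$ is the identity, the left side of \eqref{eq:curv} is, up to sign, the rotational curvature of \cite{PS}. By \eqref{eq:Jensen} and concavity, the convex set $\cS_x$ is the closure of $\{\xi(x,\cdot)>0\}$, and $\supp\pi_\e=\{\xi\ge0\}\cap(\Omega_0\times\Omega_1)$.

\subsection{The depth}\label{sec:depth}

For $n\ge1$, a \emph{contact point} of $x\in\partial U_n$ is a point $y\in\partial V_{n-1}$ with $\xi(x,y)=0$. Contact points of $y\in\partial V_n$ are defined symmetrically.

\begin{lemma}\label{lem:depth}
The following statements, and their symmetric counterparts, hold for $n\ge0$.
\begin{enumerate}
\item[(i)] $U_{n+1}=\{x\in\R^d:\cS_x\subset V_n\}$, and this set is open.
\item[(ii)] If $x\in\overline{U_{n+1}}$, then $\cS_x\subset\overline{V_n}$ and $x\in U_n$. Moreover, $U_n=\emptyset$ for large $n$.
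\item[(iii)] Every $x\in\partial U_{n+1}$ has a contact point. For each contact point $y$ we have $\xi(\cdot,y)<0$ on $U_{n+1}$.
\item[(iv)] The points of $\partial U_{n+1}$ that lie on the boundary of an open ball contained in $U_{n+1}$ are dense in $\partial U_{n+1}$. If $x$ is such a point and $y$ is a contact point of $x$, then $\nabla_x\xi(x,y)$ is a positive multiple of the outer normal of the ball at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
First, $\cS_x$ is unbounded whenever $x\notin U_0$. Indeed, there is then a unit vector $\nu$ with $\langle x-x',\nu\rangle\ge0$ for all $x'\in\Omega_0$. Since $\nabla_y\xi=x-\nabla\psi(y)$ and $\nabla\psi(y)\in\Omega_0$, the function $\xi(x,\cdot)$ is nondecreasing in the direction $\nu$.

(i) By definition, $x\in U_{n+1}$ if and only if $x\in U_0$ and $\cS_x\cap\Omega_1\subset V_n$. This is an open condition if $\Omega_1\setminus V_n$ is compact, so all the sets are open by induction. The connected set $\cS_x$ meets $\Omega_1$, so it lies in $\Omega_1$ if it avoids $\partial\Omega_1$. Together with the first observation, this gives the formula.

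(ii) Let $x\in\overline{U_{n+1}}$. If $\xi(x,y)>0$, then $y\in\cS_{x'}$ for some $x'\in U_{n+1}$. Hence
\begin{equation}\label{eq:open-section}
\{\xi(x,\cdot)>0\}\subset V_n,\qquad \cS_x\subset\overline{V_n}.
\end{equation}
For $n=0$ this shows that $\cS_x$ is bounded, so $x\in U_0$. For $n\ge1$ we have $\overline{V_n}\subset V_{n-1}$ by induction, so $x\in U_n$ by (i). It follows that $U_\infty=\bigcap U_n=\bigcap\overline{U_n}$ is compact. It is also open, because with $x$ it contains the neighborhood $\cT_{\nabla\varphi(x)}$ of $x$. So it is empty, and then so is some $\overline{U_n}$.

(iii) Since $x\notin U_{n+1}$, there is $y\in\cS_x\setminus V_n$, and $y$ is a contact point by \eqref{eq:open-section}. The second claim follows from (i).

(iv) For density, take a point of $U_{n+1}$ close to the given boundary point, and the largest ball around it inside $U_{n+1}$. The function $\xi(\cdot,y)$ is negative on the ball and vanishes at $x$, where its gradient is nonzero by \eqref{eq:curv}.
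\end{proof}

\subsection{Two known results}\label{sec:quoted}

These are not needed for Theorem~\ref{thm:fronts}. The first is the global form of the main estimates of \cite{GK,GGK}. We state the special case that we use, in our normalization.

\begin{theorem}[{\cite[Theorem~1.2]{CKX}}]\label{thm:CKX}
Assume {\rm(H2)}. There is $C$ such that, for small $\e$, we have $C^{-1}\mathrm{Id}\le\nabla^2\varphi_\e\le C\,\mathrm{Id}$ a.e.\ on $\Omega_0$, and
\[
\Omega_1\cap\B(\nabla\varphi_\e(x),\ell/C)\subset\Omega_1\cap\cS_x\subset\B(\nabla\varphi_\e(x),C\ell)\qquad\text{for all }x\in\Omega_0.
\]
The symmetric statements hold for $\psi_\e$ and $\cT_y$.
\end{theorem}

\begin{theorem}[{\cite[Lemma~4.1]{WX2}; see also \cite[Lemma~3.2]{GN2}}]\label{thm:Liouville}
Let $\mathcal J$ be a symmetric Borel function on $\R^d\times\R^d$ with
$c\mathbf 1_{\|w-w'\|<r}\le\mathcal J(w,w')\le C\mathbf 1_{\|w-w'\|<r'}$
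for some $c,C,r,r'>0$. If $A$ is bounded and continuous and $\int\mathcal J(w,w')(A(w)-A(w'))\dd w'=0$ for all $w$, then $A$ is constant.
\end{theorem}

\section{Proofs of results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:fronts}}\label{sec:fronts}

Let $\mathcal W$ be the class of functions $\omega(t)=\int b(\tau)e^{i\tau t}\dd\tau$ with $b\in C_c^\infty(\R\setminus\{0\})$. They are Schwartz functions, and $\mathcal W$ is closed under differentiation. The following estimate is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:shell}
Let $X'\Subset X$ and $Y'\Subset Y$ be balls and let $\zeta(x,y)=\langle x,y\rangle-u(x)-v(y)$. Suppose that $\nabla u$ and $\nabla v$ are $L$-Lipschitz on $X$ and $Y$, and that $\|\nabla\zeta\|\le L$ and $|\langle\nabla_x\zeta,\nabla_y\zeta\rangle|\ge1/L$ on $X\times Y$. Then, for $\omega\in\mathcal W$, $\phi\in L^2(Y')$ and $0<h\le h_0$,
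\[
\Big\|\int_{Y'}\omega\big(\zeta(\cdot,y)/h\big)\phi(y)\dd y\Big\|_{L^2(X')}\le Ch^{\frac{d+1}2}\|\phi\|_{L^2(Y')},
\]
where $C$ and $h_0$ depend only on $L$, $\omega$ and the balls.
\end{lemma}

We first deduce that $\cL$ gains $\gamma$ derivatives. Recall the notation \eqref{eq:zeta}.

\begin{proposition}\label{prop:gain}
Let $v\in C^{1,1}_{\rm loc}(\R^d)$, $u=\cL(v,m)$ and $s>1$. Suppose that $u$ is $C^{1,1}$ near $x_0$ and that $\langle\nabla_x\zeta,\nabla_y\zeta\rangle\ne0$ on $\{x_0\}\times Z_{x_0}$. If $v\in H^{s-}$ and $m\in H^{(s-1)-}$ on a neighborhood of $Z_{x_0}$, then $u\in H^{(s+\gamma)-}$ on a neighborhood of $x_0$.
\end{proposition}

\begin{proof}
Fix $\sigma\in(1,s)$ and $\delta\in(0,1)$. The neighborhoods chosen below do not depend on these numbers.

\emph{Step 1.} We claim that there is a ball $X'$ around $x_0$ such that, for $\omega\in\mathcal W$ and small $h$,
\begin{equation}\label{eq:step1}
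\Big\|\int\omega\big(\zeta(\cdot,y)/h\big)m(y)\dd y\Big\|_{L^2(X')}\lesssim h^{\frac{d-1}2+(1-\delta)\sigma}.
\end{equation}
Choose balls $X'\Subset X$ around $x_0$ and finitely many balls $Y_j'\Subset Y_j$ such that the $Y'_j$ cover $Z_{x_0}$, the hypotheses of Lemma~\ref{lem:shell} hold on $X\times Y_j$, and $v,m$ have the stated regularity near $\overline{Y_j}$. Take $\chi_j\in C_c^\infty(Y_j')$ with sum $1$ near $Z_{x_0}$. After shrinking $X'$, we have $|\zeta|\ge c$ on $X'\times\supp((1-\sum\chi_j)m)$. That part of the integral is $O(h^M)$ for every $M$, so it suffices to treat $\chi_jm$.

Let $\rho=h^{1-\delta}$. Let $v_\rho,m_\rho$ be the mollifications at scale $\rho$ by a $C_c^\infty$ kernel with integral $1$ and vanishing moments of orders $1,\dots,\lceil s\rceil$. Then
\[
\|v-v_\rho\|_{L^2(Y_j)}\lesssim\rho^\sigma,\qquad\|m-m_\rho\|_{L^2(Y_j)}\lesssim\rho^{\sigma-1}.
\]
On $Y_j$, the functions $v_\rho$ are bounded in $C^{1,1}$ and converge to $v$ in $C^1$. Hence Lemma~\ref{lem:shell} applies uniformly to $\zeta_\theta=\zeta+\theta(v-v_\rho)$, $\theta\in[0,1]$. Write
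\[
\omega(\zeta/h)\,m=\omega(\zeta_1/h)\,m_\rho+\omega(\zeta_1/h)(m-m_\rho)-\frac1h\int_0^1\omega'(\zeta_\theta/h)\dd\theta\;(v-v_\rho)\,m ,
\]
multiply by $\chi_j$ and integrate in $y$. By Lemma~\ref{lem:shell}, the last two terms have $L^2(X')$ norm at most $Ch^{\frac{d+1}2}(\rho^{\sigma-1}+\rho^\sigma/h)\lesssim h^{\frac{d-1}2}\rho^\sigma$. The first term gives
\[
\int b(\tau)\int e^{i\tau\zeta_1(x,y)/h}\chi_j(y)m_\rho(y)\dd y\dd\tau.
\]
Here $\nabla_y\zeta_1=x-\nabla v_\rho(y)$ is bounded away from zero, and the $y$-derivatives of order $k$ of $\nabla_y\zeta_1$ and of $\chi_jm_\rho$ are $O(\rho^{-k})$. Each integration by parts in $y$ therefore gains a factor $h/\rho=h^\delta$. So this term is $O(h^M)$ for every $M$, and \eqref{eq:step1} follows.

\emph{Step 2.} We approximate $u$ by smoothing $f$. Let $\eta$ be a real Schwartz function with integral $1$ whose Fourier transform is compactly supported and constant near $0$. Put $f_h=f*(h^{-1}\eta(\cdot/h))$. Since $f$ is homogeneous, its Fourier transform is smooth away from $0$. Thus $\omega=f_{1/2}-f_1$ belongs to $\mathcal W$, and $f_{h/2}-f_h=h^a\omega(\cdot/h)$. As $f_h\to f$ locally uniformly,
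\[
f-f_h=\sum_{j\ge0}(2^{-j}h)^a\,\omega(2^j\cdot/h).
\]
Define $F_h$ by \eqref{eq:F} with $f_h$ in place of $f$. Summing \eqref{eq:step1} gives
\begin{equation}\label{eq:residual}
\|F_h(\cdot,u(\cdot))-\kappa\|_{L^2(X')}\lesssim h^{\gamma+(1-\delta)\sigma}.
\end{equation}

On bounded sets, $|f_h^{(k)}|\lesssim h^{1-k}$ for $k\ge1$, and $f_h'\to f'$ locally uniformly away from $0$. The set $Z_{x_0}$ is null because $\nabla_y\zeta\ne0$ on it. By dominated convergence,
\[
\partial_tF_h(x,t)\to-\int f'(\zeta(x_0,y))\,m(y)\dd y<0\qquad\text{as }(x,t,h)\to(x_0,u(x_0),0).
\]
After shrinking $X'$, there is thus an interval $I\Supset u(X')$ such that $\partial_tF_h\le-c$ on $X'\times I$ for small $h$. Since $F_h\to F$ locally uniformly, the equation $F_h(x,u_h(x))=\kappa$ defines a smooth function $u_h:X'\to I$. It satisfies
\begin{equation}\label{eq:uh}
\|u-u_h\|_{L^2(X')}\lesssim h^{\gamma+(1-\delta)\sigma},\qquad\|\nabla^ku_h\|_{L^\infty(X')}\lesssim h^{1-k}\quad(k\ge1).
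\end{equation}
The first bound follows from \eqref{eq:residual}. For the second, apply the implicit function theorem to $h^{-1}F_h(hx,ht)$, whose derivatives of each positive order are bounded uniformly in $h$.

\emph{Step 3.} Let $\chi\in C_c^\infty(X')$ and $\Lambda=h^{-1-\delta}$. By \eqref{eq:uh}, for every integer $M$,
\[
\|\widehat{\chi u}\|_{L^2(\R^d\setminus\B(0,\Lambda))}\lesssim\|\chi(u-u_h)\|_{L^2}+\Lambda^{-M}\|\chi u_h\|_{H^M}\lesssim h^{\gamma+(1-\delta)\sigma}+h^{\delta M}.
\]
Hence $\chi u\in H^r$ for all $r<\frac{\gamma+(1-\delta)\sigma}{1+\delta}$. Let $\delta\to0$ and $\sigma\to s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fronts}(i)]
By Lemma~\ref{lem:curv}, the pair $(v,m)=(\psi,\mu)$ satisfies the $C^{1,1}$ and curvature hypotheses of Proposition~\ref{prop:gain} at every point. The density $\mu$, extended by zero, is bounded and of bounded variation, so it lies in $H^{\frac12-}(\R^d)$. Also $\psi\in H^2_{\rm loc}$. The proposition with $s=\frac32$ and its symmetric counterpart give
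\begin{equation}\label{eq:first}
\varphi,\psi\in H^{s_1-}(\R^d).
\end{equation}
Suppose that $\psi\in H^{s_n-}(V_{n-1})$, and let $x_0\in U_n$. Then $Z_{x_0}\subset\cS_{x_0}\subset V_{n-1}$, and $\mu$ is smooth on $V_{n-1}$. Hence $\varphi\in H^{s_{n+1}-}(U_n)$. The same argument applies with the potentials exchanged. Since $\{N\ge n\}=U_{n-1}$, induction completes the proof.
\end{proof}

For part (ii) we continue $\varphi|_{U_n}$ across the front without losing regularity, and show that $\varphi$ departs from this continuation in a definite direction and at a definite rate.

\begin{proposition}\label{prop:split}
For every $n\ge1$ there are an open set $W\supset\overline{U_n}$ and a function $w\in C^{1,1}_{\rm loc}(W)$ with the following properties.
\begin{enumerate}
\item[(a)] $w\ge0$ on $W$, and $w=0$ on $\overline{U_n}$.
\item[(b)] $\varphi-(-1)^nw\in H^{s_{n+1}-}(W)$.
\item[(c)] If $x_0\in\partial U_n$ has the contact point $y_0$, there is $c>0$ such that $w(x)\ge c\,\xi(x,y_0)_+^{\beta_n}$ for all $x$ near $x_0$.
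\end{enumerate}
The symmetric statement holds for $\psi$ and $V_n$.
\end{proposition}

\begin{proof}
We argue by induction, for both potentials at once. Let $n\ge0$. We construct $w$ at level $n+1$, and may assume $U_{n+1}\neq\emptyset$.

\emph{Construction.} If $n=0$, let $v=\psi$, and let $m$ be a smooth weight that equals $\mu$ on $\Omega_1$. In particular, $m$ is positive near $\Omega_1$.

If $n\ge1$, let $\bar w$ be the function given by the statement for $\psi$ at level $n$. Put
\[
m=\mu,\qquad v=\psi-(-1)^n\chi\bar w,
\]
where $0\le\chi\le1$ is a smooth cutoff that equals $1$ near $\overline{V_n}$ and is supported within a small distance $r$ of $V_n$. We choose $r$ so that
\begin{equation}\label{eq:nonew}
\xi(x,y)+\chi(y)\bar w(y)<0\qquad\text{for }x\in\overline{U_{n+1}},\ y\in\Omega_1\setminus\cS_x.
\end{equation}
To see that this is possible, use \eqref{eq:Jensen} and concavity along the segment from $\nabla\varphi(x)$ to $y$. They give $\xi(x,y)\le-c\dist(y,\cS_x)$, uniformly in these $x,y$. On the other hand, $\bar w$ and $\nabla\bar w$ vanish on $\overline{V_n}\supset\cS_x$. So on $\supp\chi$ we have $\bar w(y)\le C\dist(y,V_n)^2\le Cr\dist(y,\cS_x)$, with $C$ independent of $r$.

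In both cases set $u=\cL(v,m)$ and $w=(-1)^n(u-\varphi)$. Let $F,\zeta,Z_x$ refer to this pair $(v,m)$.

\emph{Proof of (a) and (b).} The monotonicity of $\cL$ gives $w\ge0$ on $\R^d$. Let $x_0\in\overline{U_{n+1}}$. On $\cS_{x_0}\subset\overline{V_n}$ we have $m=\mu$, $v=\psi$ and $\nabla v=\nabla\psi$. On the rest of $\supp m$ we have $\langle x_0,y\rangle-\varphi(x_0)-v(y)<0$, by definition if $n=0$ and by \eqref{eq:nonew} if $n\ge1$. Hence $F(x_0,\varphi(x_0))=\kappa$. This means that $w(x_0)=0$, and also $Z_{x_0}\subset\partial\cS_{x_0}$.

By \eqref{eq:curv} and Lemma~\ref{lem:C11}, $u$ is $C^{1,1}$ near $x_0$. As $w$ has a minimum at $x_0$, we get $\nabla u(x_0)=\nabla\varphi(x_0)$. Thus $\nabla\zeta=\nabla\xi$ on $\{x_0\}\times Z_{x_0}$, and the curvature hypothesis of Proposition~\ref{prop:gain} holds. Near $\overline{V_n}$, the weight $m$ is smooth and $v\in H^{s_{n+1}-}$, by \eqref{eq:first} if $n=0$ and by the induction hypothesis otherwise. Therefore $u=\varphi-(-1)^{n+1}w$ lies in $H^{s_{n+2}-}$ near $x_0$. Take for $W$ the union of these neighborhoods.

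\emph{Proof of (c).} Let $x_0\in\partial U_{n+1}$ have the contact point $y_0\in\partial V_n$. Let $x$ be close to $x_0$ with $t=\xi(x,y_0)>0$, so that $t$ is small. Since $F$ is locally Lipschitz and $F(x,u(x))=\kappa$,
\begin{equation}\label{eq:wF}
w(x)\gtrsim|F(x,\varphi(x))-\kappa|=
\begin{cases}
\displaystyle\int_{\R^d\setminus\Omega_1}f(\xi(x,y))\,m(y)\dd y,&n=0,\\[3mm]
\displaystyle\int\big|f\big(\xi(x,\cdot)+(-1)^n\chi\bar w\big)-f(\xi(x,\cdot))\big|\dd\mu,&n\ge1.
\end{cases}
\end{equation}
In the second line, the absolute value passes inside the integral because $\chi\bar w\ge0$.

If $n=0$, let $\phi(y)=\langle\nu,y-y_0\rangle$, where $\nu$ is the outer unit normal of a hyperplane supporting $\Omega_1$ at $y_0$. If $n\ge1$, let $\phi=\xi(x',\cdot)$, where $x'$ is a contact point of $y_0$, and let $\nu$ be the unit vector in the direction of $\nabla\phi(y_0)\ne0$. Consider the set
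\[
P=\big\{y_0+\sigma\nu+z:\ \theta t\le\sigma\le2\theta t,\ \ z\perp\nu,\ \ \|z\|\le\theta\sqrt t,\ \ \langle\nabla_y\xi(x,y_0),z\rangle\ge0\big\}.
\]
As $\phi$ and $\xi$ are $C^{1,1}$, on $P$ we have $\phi\ge\|\nabla\phi(y_0)\|\theta t-C\theta^2t$ and $\xi(x,\cdot)\ge t-C\theta t$. For a small fixed $\theta>0$, it follows that
\[
\phi\gtrsim t\quad\text{and}\quad\xi(x,\cdot)\ge t/2\quad\text{on }P,\qquad |P|\gtrsim t^{\frac{d+1}2}.
\]

If $n=0$, then $P$ lies outside $\Omega_1$, and \eqref{eq:wF} gives $w(x)\gtrsim t^{a+\frac{d+1}2}=t^{\beta_1}$. If $n\ge1$, the induction hypothesis gives $\chi\bar w\ge ct^{\beta_n}$ on $P$. Here $ct^{\beta_n}\le t/4$, because $\beta_n>1$. Since $f$ and $f'$ are nondecreasing, the integrand in \eqref{eq:wF} is at least $f'(t/4)\,ct^{\beta_n}$ on $P$. Hence $w(x)\gtrsim t^{a-1+\beta_n+\frac{d+1}2}=t^{\beta_{n+1}}$.
\end{proof}

Since $s_{n+1}-\frac d2=\beta_n+a$, property (b) and Sobolev embedding give
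\begin{equation}\label{eq:holder}
\varphi-(-1)^nw\in C^\beta_{\rm loc}(W)\qquad\text{for all }\beta<\beta_n+a.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fronts}(ii)]
Let $x_0\in\partial U_n$ have the contact point $y_0$, and take $w$ from Proposition~\ref{prop:split}.

Suppose that $\varphi$ is $C^\beta$ near $x_0$ with $\beta>\beta_n$. We may assume that $\beta$ is noninteger and less than $\beta_n+a$. By \eqref{eq:holder}, $w$ is $C^\beta$ near $x_0$. It vanishes on the open set $U_n$, so its Taylor polynomial at $x_0$ is zero and $w(x)\lesssim\|x-x_0\|^\beta$. This contradicts (c) in the direction $\nabla_x\xi(x_0,y_0)\neq0$.

Suppose next that $\varphi\in H^{s_n}$ near $x_0$. By (b), $w$ agrees on a ball $X$ around $x_0$ with a function in $H^{s_n}(\R^d)$. By Lemma~\ref{lem:depth}(iv), there is a point $x_1\in X\cap\partial U_n$ with an interior ball, whose outer unit normal we call $e$. The set of pairs formed by a point of $\partial U_n$ and one of its contact points is compact. Hence there is a ball $X_1\subset X$ around $x_1$ such that
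\begin{equation}\label{eq:transversal}
\langle\nabla_x\xi(x,y),e\rangle>0\qquad\text{whenever }x\in X_1\cap\partial U_n\text{ has the contact point }y.
\end{equation}
For small $r>0$ we have $x_1-re\in U_n$, and $x_1+re\notin\overline{U_n}$ by Lemma~\ref{lem:depth}(iii). So for all small $z\perp e$, the segment from $x_1+z-re$ to $x_1+z+re$ lies in $X_1$, starts in $U_n$ and ends outside $\overline{U_n}$.

By the theorems of Plancherel and Fubini, a function in $H^{s_n}(\R^d)$ restricts to $H^{s_n}(\R)$ on almost every line parallel to $e$. Choose one of our segments on such a line, and let $\bar x$ be its first point on $\partial U_n$. Then $\sigma\mapsto w(\bar x+\sigma e)$ agrees near $0$ with some $\phi\in H^{s_n}(\R)$. By (a), (c) and \eqref{eq:transversal},
\[
\phi(\sigma)=0\quad\text{for small }\sigma<0,\qquad\phi(\sigma)\ge c\sigma^{\beta_n}\quad\text{for small }\sigma>0.
\]
Fix an integer $k>s_n$. For small $h$, the $k$th backward difference of $\phi$ with step $h$ equals $\phi$ on $(0,h)$. Therefore
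\[
h^{2s_n}=h^{2\beta_n+1}\lesssim\int_0^h|\phi|^2\lesssim\int\min\{1,|h\tau|^{2k}\}\,|\hat\phi(\tau)|^2\dd\tau=o(h^{2s_n}),
\]
where the last step uses dominated convergence. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}\label{sec:count}

From now on (H2) holds. We first record two consequences of Theorem~\ref{thm:CKX}.

\begin{lemma}\label{lem:height}
We have $\xi\lesssim\ell^2$ on $\Omega_0\times\Omega_1$. There is $c_0>0$ such that $\xi(x',y)\ge c_0\ell^2$ whenever $x,x'\in\Omega_0$, $y\in\Omega_1$, $\|x'-x\|\le c_0\ell$ and $\|y-\nabla\varphi(x)\|\le c_0\ell$.
\end{lemma}

\begin{proof}
Let $M=\max_{\Omega_1}\xi(x,\cdot)$ be attained at $y_*$. By concavity, $\xi(x,\cdot)\ge M/2$ on $\frac12y_*+\frac12(\cS_x\cap\Omega_1)$, a set of measure $\gtrsim\ell^d$. Hence $M^a\ell^d\lesssim\kappa$, that is, $M\lesssim\ell^2$. It follows that $\int f'(\xi)\dd\mu\lesssim\ell^{2a-2+d}$, and \eqref{eq:Jensen} gives $\xi(x,\nabla\varphi(x))\gtrsim\ell^2$. At this point $\nabla_x\xi=0$ and $\|\nabla_y\xi\|\lesssim\ell$, by the outer ball bound for $\cT_y$. Since $\nabla^2\xi$ is bounded, Taylor's formula finishes the proof.
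\end{proof}

Following \cite{GN2}, we move both variables to $\Omega_0$. Let $\psi_0$ be the conjugate of $\varphi_0$, and put
\[
A=\varphi_0-\varphi_\e,\qquad B=(\psi_0-\psi_\e)\circ T,\qquad D(x,z)=\varphi_0(x)-\varphi_0(z)-\langle T(z),x-z\rangle .
\]
Then $Q(x,z):=\xi(x,T(z))=A(x)+B(z)-D(x,z)$, and
\begin{equation}\label{eq:Q}
\int f(Q(x,z))\dd\lambda(z)=\kappa=\int f(Q(z,x))\dd\lambda(z)\qquad(x\in\Omega_0).
\end{equation}
The Hessians of $A$ and $B$ are bounded, $D(x,z)$ is comparable to $\|x-z\|^2$, and $E(x,z):=D(x,z)-D(z,x)$ is $O(\|x-z\|^3)$.

For $p=2$, the next bound is due to \cite{GN1}. We obtain it for all $p\in(1,2]$ by applying a Stampacchia-type level set argument to the symmetrized identity of \cite{GN2}.

\begin{proposition}\label{prop:l2}
After adding opposite constants to $\varphi_\e$ and $\psi_\e$, we have $|A|+|B|\lesssim\ell^2$ on $\Omega_0$. In particular, $Q(x,z)\ge0$ implies $\|x-z\|\lesssim\ell$.
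\end{proposition}

\begin{proof}
Let $G=A-B$, and choose the constants so that $0$ is a median of $G$ for Lebesgue measure on $\Omega_0$.

\emph{Step 1: the cubic term.} Integrate the inequality $D(x,z)\le A(x)+B(z)$, $z=T^{-1}(y)$, against $\pi_\e$. By Lemma~\ref{lem:height},
\[
\int\|y-T(x)\|^2\dd\pi_\e\lesssim\int Q(x,x)\dd\lambda(x)\lesssim\ell^2.
\]
By Theorem~\ref{thm:CKX}, $\nabla\varphi_\e\to T$ in $L^2$, and then uniformly, since these maps are uniformly Lipschitz. Hence
\begin{equation}\label{eq:qual}
\sup\{\|x-z\|:Q(x,z)\ge0\}\to0.
\end{equation}
Write $Q^*(x,z)=Q(z,x)$, $\Delta=G(x)-G(z)$ and $J=\int_0^1f'(\theta Q+(1-\theta)Q^*)\dd\theta$. The kernel $J$ is symmetric, and
\begin{equation}\label{eq:J}
Q-Q^*=\Delta-E,\qquad f(Q)-f(Q^*)=J\,(\Delta-E),\qquad\int_{\Omega_0} J(x,z)\dd z\lesssim\ell^{2a-2+d}.
\end{equation}
If $J>0$, then $Q>0$ or $Q^*>0$. In the first case,
\[
\Delta=2(A(x)+B(z))-Q(x,x)-Q(z,z)\ge2D(x,z)-C\ell^2,
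\]
and the second case is symmetric. Thus $\|x-z\|^2\lesssim|\Delta|+\ell^2$ on $\{J>0\}$. On this set we get $|E|\lesssim\ell^3$ where $|\Delta|\le\ell^2$, and $|E|\le|\Delta|/2$ elsewhere, by \eqref{eq:qual}. So there is a constant $K\ge1$ with
\begin{equation}\label{eq:absorb}
|E|\le\tfrac12\max\{|\Delta|,K\ell^3\}\qquad\text{on }\{J>0\}.
\end{equation}

\emph{Step 2: an energy estimate.} For $t\ge0$, put $G_t=(G-t)_+$, $\Delta_t=G_t(x)-G_t(z)$ and $M(t)=|\{G>t\}|$. By \eqref{eq:Q},
\[
\iint\big(f(Q)-f(Q^*)\big)\Delta_t\dd\lambda\dd\lambda=0.
\]
Where $|\Delta|\ge K\ell^3$, the integrand is nonnegative, by \eqref{eq:J} and \eqref{eq:absorb}. If in addition $Q\ge c_0\ell^2$, then $|Q-Q^*|\ge\ell^3/2$, so the integrand is $\gtrsim\ell^{2a+1}|\Delta_t|$. Where $|\Delta|<K\ell^3$, its absolute value is at most $C\ell^6J\,(\mathbf 1_{G(x)>t}+\mathbf 1_{G(z)>t})$, whose integral is $\lesssim\ell^{2a+4+d}M(t)$. Therefore
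\begin{equation}\label{eq:energy}
\iint_{\{Q\ge c_0\ell^2\}}|\Delta_t|\dd x\dd z\lesssim\ell^{d+3}M(t).
\end{equation}
We have included the pairs with $|\Delta|<K\ell^3$ on the left. They obey the same bound, because sections have measure $\lesssim\ell^d$.

If $\|x-x'\|\le c_0\ell$, Lemma~\ref{lem:height} gives a set of points $z$, of measure $\gtrsim\ell^d$, for which both $Q(x,z)$ and $Q(x',z)$ are at least $c_0\ell^2$. Averaging the triangle inequality over these $z$ and using \eqref{eq:energy}, we find
\[
\iint_{\|x-x'\|\le c_0\ell}|G_t(x)-G_t(x')|\dd x\dd x'\lesssim\ell^{d+3}M(t).
\]
For $S\subset\Omega_0$, put $\Per_\ell(S)=\ell^{-d-1}\iint_{\|x-x'\|\le c_0\ell}|\mathbf 1_S(x)-\mathbf 1_S(x')|\dd x\dd x'$, with both variables in $\Omega_0$. By the layer cake formula,
\begin{equation}\label{eq:coarea}
\int_t^\infty\Per_\ell(\{G>\sigma\})\dd\sigma\lesssim\ell^2M(t).
\end{equation}

\emph{Step 3: isoperimetry.} We claim that $\Per_\ell(S)\gtrsim|S|^{1-1/d}$ if $\ell^d\le|S|\le|\Omega_0|/2$. Let $\phi(x)$ be the average of $\mathbf 1_S$ over $\Omega_0$ with weight $(c_0\ell-\|x-\cdot\|)_+$. The normalized kernel is $O(\ell^{-d})$. Its $x$-gradient is $O(\ell^{-d-1})$ and has integral zero. Hence
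\[
\|\phi-\mathbf 1_S\|_{L^1}\lesssim\ell\Per_\ell(S),\qquad\|\nabla\phi\|_{L^1}\lesssim\Per_\ell(S).
\]
If $\|\phi-\mathbf 1_S\|_{L^1}\ge|S|/6$, the first bound proves the claim. Otherwise, the sets $\{\phi>\sigma\}$ with $\frac13<\sigma<\frac23$ have measure between $|S|/2$ and $3|\Omega_0|/4$. The claim then follows from the second bound, the coarea formula and the relative isoperimetric inequality in $\Omega_0$.

\emph{Step 4: conclusion.} For $j\ge1$, let $M_j=2^{-j}|\Omega_0|$ and $t_j=\inf\{t\ge0:M(t)\le M_j\}$, so that $t_1=0$. As long as $M_{j+1}\ge\ell^d$, Step~3 and \eqref{eq:coarea} give
\[
(t_{j+1}-t_j)M_{j+1}^{1-1/d}\lesssim\ell^2M_j,\qquad\text{that is,}\qquad t_{j+1}-t_j\lesssim2^{-j/d}\ell^2.
\]
Summing yields $M(C\ell^2)\le2\ell^d$. The same argument applies to $-G$. Thus $|G|\le C\ell^2$ outside a set of measure at most $4\ell^d$.

Fix $C_1$ such that $|\Omega_0\cap\B(x,C_1\ell)|\ge8\ell^d$ for all $x\in\Omega_0$. On this set, $G$ is within $O(\ell^2)$ of an affine function. That function is $O(\ell^2)$ on a subset of measure $4\ell^d$, so its gradient is $O(\ell)$ and it is $O(\ell^2)$ on the whole ball. Hence $|G|\lesssim\ell^2$ on $\Omega_0$.

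Since $A(x)+B(x)=Q(x,x)\le C\ell^2$, we get $A,B\le C\ell^2$. Finally, for every $x$ there is $z$ with $Q(x,z)>0$, so $A(x)\ge-B(z)\ge-C\ell^2$. The same holds for $B$.
\end{proof}

The limit shape now follows by the blow-up argument used for $p=2$ in \cite{GN2} (see also \cite[Proposition~4.2]{WX2}).

\begin{proposition}\label{prop:shape}
Uniformly for $x$ in compact subsets of $\operatorname{int}\Omega_0$ and $w,w'$ in bounded sets,
\[
\ell^{-2}Q(x+\ell w,x+\ell w')\longrightarrow\tfrac12R(x)^2-\tfrac12\langle\nabla^2\varphi_0(x)(w-w'),w-w'\rangle .
\]
\end{proposition}

\begin{proof}
Take sequences $\e\to0$ and $x_\e\to x\in\operatorname{int}\Omega_0$, and call the right side $Q_0(w,w')$. The functions $\ell^{-2}A(x_\e+\ell\,\cdot)$ and $\ell^{-2}B(x_\e+\ell\,\cdot)$ are bounded and have bounded Hessians. Along a subsequence they converge, locally uniformly on $\R^d$, to bounded continuous functions, which we write as $A_1$ and $\frac12R(x)^2-B_1$. The rescaled $Q$ then converges to $Q_1=Q_0+A_1(w)-B_1(w')$.

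By \eqref{eq:Q}, the integral of $f(Q_1)$ in either variable equals $q^a/\lambda(x)$. The same holds for $f(Q_0)$, by \eqref{eq:metric} and $\det\nabla^2\varphi_0=\lambda/\mu\circ T$. With $k=\int_0^1f'(\theta Q_1+(1-\theta)Q_0)\dd\theta$, subtraction gives
\[
\int k(w,w')(A_1(w)-B_1(w'))\dd w'=0,\qquad\int k(w,w')(A_1(w)-B_1(w'))\dd w=0.
\]
The kernel $k\ge0$ is bounded, vanishes for large $\|w-w'\|$, and is bounded away from zero for small $\|w-w'\|$. Solve the second equation for $B_1$ and substitute into the first. This shows that $A_1$ satisfies the hypotheses of Theorem~\ref{thm:Liouville} with
\[
\mathcal J(w,w'')=\int\frac{k(w,w')\,k(w'',w')}{\int k(z,w')\dd z}\dd w'.
\]
So $A_1$ is constant, $B_1=A_1$, and $Q_1=Q_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
(i) Write $\fd=\dist_g(\cdot,\partial\Omega_0)$. Applying $T^{-1}$ to the points of a chain that are taken from $\Omega_1$, we view chains as sequences in $\Omega_0$. Consecutive points $x,z$ then satisfy $Q(x,z)\ge0$ and $Q(z,x)\ge0$ alternately. By Proposition~\ref{prop:l2}, every step has Euclidean length at most $C\ell$.

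Fix $\eta\in(0,1)$. If $\fd(x)\ge\eta$ and $\|z-x\|\lesssim\ell$, Proposition~\ref{prop:shape} shows that both $Q(x,z)$ and $Q(z,x)$ equal
\[
\tfrac12R(x)^2\big(\ell^2-\dist_g(x,z)^2\big)+o(\ell^2).
\]
So for small $\e$, every step from such a point $x$ has $g$-length at most $(1+\eta)\ell$, and every step of $g$-length at most $(1-\eta)\ell$ is allowed. The first fact gives
\[
\ell N(x)\ge\frac{\fd(x)-\eta}{1+\eta}\qquad\text{for all }x\in\Omega_0.
\]

For the upper bound, first let $\fd(x)\le\eta$. By Lemma~\ref{lem:height}, two points of $\Omega_0$ at distance at most $c_0\ell$ are joined by a chain of length two. Following a shortest segment to $\partial\Omega_0$ gives $N(x)\le C\eta/\ell+2$. If $\fd(x)>\eta$, take a curve from $x$ to $\partial\Omega_0$ of $g$-length at most $\fd(x)+\eta$, and stop it when it first meets $\{\fd=\eta\}$. The stopped curve has length at most $\fd(x)$. Cutting it into an even number of arcs of length at most $(1-\eta)\ell$, we obtain
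\[
\ell N(x)\le\frac{\fd(x)}{1-\eta}+C\eta+4\ell .
\]
As $\eta$ is arbitrary, $\ell N\to\fd$ uniformly.

Steps have length at most $C\ell$, so every point of $\Omega_0$ is within $O(\ell)$ of a point $x$ with $n=N(x)\ge2$. The point $z_2$ of a shortest chain from $x$ has depth at most $n-2$. Hence the segment $[x,z_2]$, which has length $O(\ell)$, meets the front $\partial U_{n-1}$.

(ii) Let $n=\min_ON\ge1$, so that $O\subset U_{n-1}$ and $O\not\subset U_n$. The distance function $\fd$ is not constant on $O$. By (i), neither is $N$ when $\e$ is small, so $O$ meets $U_n$. Being connected, $O$ meets $\partial U_n$, and the equivalence follows from Theorem~\ref{thm:fronts}. By Sobolev embedding, the largest $k$ with $\varphi_\e\in C^k(O)$ lies between $s_n-\frac d2-1$ and $s_n$. Now \eqref{eq:law} follows from (i).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sections}}\label{sec:cor}

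\begin{proof}
Let $j=\min_ON$, which tends to infinity. For $x\in O$ we have $\cS_x\subset V_{j-2}$, and $\psi\in H^{s_{j-1}-}(V_{j-2})$. Since $\nabla_y\xi\ne0$ on $\partial\cS_x$, the implicit function theorem gives $k_\e(O)\ge s_{j-1}-\frac d2-1$. Hence $\liminf\ell k_\e(O)\ge\gamma\inf_O\fd$.

For the converse, fix a ball $O'\Subset O$. For $y\in\Omega_1$ the pair $(\nabla\psi(y),y)$ lies in $\supp\pi_\e$. Thus $|N'(y)-N(\nabla\psi(y))|\le1$, and $\ell N'\to\fd\circ T^{-1}$ uniformly. As above, for small $\e$ the domain $T(O')$ meets $\partial V_n$, where $n=\min_{T(O')}N'$. By Lemma~\ref{lem:depth}(iv), we can choose $y_1\in T(O')\cap\partial V_n$ on the boundary of a ball in $V_n$. Let $e$ be the outer unit normal of the ball at $y_1$.

The set $\cT_{y_1}$ is compact and convex, and it contains $\nabla\psi(y_1)$ in its interior. As $d\ge2$, there is $x\in\partial\cT_{y_1}$ with $x-\nabla\psi(y_1)\perp e$. By Proposition~\ref{prop:l2}, $x\in O$ for small $\e$. The vector $x-\nabla\psi(y_1)$ is normal to $\partial\cS_x$ at $y_1$, so $e$ is tangent to $\partial\cS_x$ there.

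Suppose that $\partial\cS_x$ is $C^k$ with $k>\beta_n$. It then contains a $C^k$ curve $y(\sigma)$ with $y(0)=y_1$ and $y'(0)=e$. Along this curve,
\[
\psi(y(\sigma))=\langle x,y(\sigma)\rangle-\varphi(x)
\]
is a $C^k$ function of $\sigma$. Let $\bar w$ be the function of Proposition~\ref{prop:split} for $\psi$ at level $n$. By \eqref{eq:holder}, $\bar w(y(\sigma))$ is $C^\beta$ for some $\beta>\beta_n$. It vanishes for small $\sigma<0$, where the curve lies in the ball, so it is $O(|\sigma|^\beta)$. But it is at least a positive multiple of $\sigma^{\beta_n}$ for small $\sigma>0$, by Proposition~\ref{prop:split}(c) and Lemma~\ref{lem:depth}(iv). This contradiction shows that $k_\e(O)\le\beta_n$.

Therefore $\limsup\ell k_\e(O)\le\gamma\inf_{O'}\fd$. Taking the infimum over $O'$ completes the proof.
\end{proof}

\section{Self-transport with uniform marginals}\label{sec:example}

Let $\lambda=\mu$ be Lebesgue measure on a smooth, uniformly convex body $\Omega$ of volume one. Then $T$ is the identity, $R$ is constant, and $g$ is a multiple of the Euclidean metric. Evaluating the integral in \eqref{eq:metric} gives
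\[
R_\e:=R\,\ell=\left(\frac{(2q\e)^{q-1}\,\Gamma(q+\frac d2)}{\pi^{d/2}\,\Gamma(q)}\right)^{\frac1{2(q-1)+d}}.
\]
This is exactly the radius of the sections in the explicit solution on the torus \cite[Section~6]{GGK}. There no chain reaches a boundary, and the potential is smooth. On $\Omega$, Theorem~\ref{thm:count} says that the number of derivatives of $\varphi_\e$ on a domain $O\Subset\Omega$ is asymptotic to
\[
\Big(\frac1{p-1}+\frac{d-1}2\Big)\frac{\dist(O,\partial\Omega)}{R_\e}.
\]

For example, take $\Omega=[0,1]$ and $p=2$. Then $\gamma=1$ and $R_\e=(3\e)^{1/3}$. The first front consists of the two exceptional points of \cite{GNscalar}. Behind it lie about $\frac12(3\e)^{-1/3}$ further fronts. On the $n$th one, $\varphi_\e$ has Sobolev exponent $n+\frac32$, which is that of a jump in the derivative of order $n+1$. On the middle third of the interval, the number of continuous derivatives of $\varphi_\e$ is asymptotic to $\frac13(3\e)^{-1/3}$.

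\appendix
\section{An estimate for Radon transforms with $C^{1,1}$ phase}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:shell}]
Let $\phi_1\in L^2(X')$ and $\phi_2\in L^2(Y')$ have norm one, and extend them by zero. Put $r=\sqrt h$. We must show that
\[
I=\iint\omega\big(\zeta(x,y)/h\big)\phi_1(x)\phi_2(y)\dd x\dd y
\]
is $O(r^{d+1})$. Let $I(x_0,y_0)$ be the same integral restricted to $\B(x_0,r)\times\B(y_0,r)$. For small $h$,
\[
I=|\B(0,r)|^{-2}\iint_{X\times Y}I(x_0,y_0)\dd x_0\dd y_0.
\]
Let $\Sigma=\{(x_0,y_0)\in X\times Y:|\zeta(x_0,y_0)|\le(2L+1)r\}$. If $(x_0,y_0)\notin\Sigma$, then $|\zeta|/h\ge1/r$ on the region of integration. As $\omega$ is a Schwartz function, these pairs contribute $O(r^M)$ for every $M$.

\emph{Separation of variables.} Let $(x_0,y_0)\in\Sigma$, and put $k_1=y_0-\nabla u(x_0)$ and $k_2=x_0-\nabla v(y_0)$. Then
\[
\zeta(x,y)=\zeta(x_0,y_0)+\langle k_1,x-x_0\rangle+\langle k_2,y-y_0\rangle+h\,\Theta,
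\]
where
\[
h\,\Theta=\langle x-x_0,y-y_0\rangle-u_{x_0}(x)-v_{y_0}(y)
\]
and $u_{x_0},v_{y_0}$ are the first-order Taylor remainders. On the region of integration, $\Theta$ is a sum of $d+2$ products of a bounded function of $(x_0,x)$ with a bounded function of $(y_0,y)$. The bounds depend only on $L$. Expanding the exponential series gives
\[
e^{i\tau\Theta}=\sum_jc_j(\tau)\,\alpha_{1,j}(x_0,x)\,\alpha_{2,j}(y_0,y),\qquad|\alpha_{1,j}|,|\alpha_{2,j}|\le1,\qquad\sum_j\sup_{\supp b}|c_j|\le C.
\]
Fix $j$ and define
\[
\Phi_1(x_0,k)=\int_{\B(x_0,r)}e^{i\langle k,x-x_0\rangle}\alpha_{1,j}(x_0,x)\phi_1(x)\dd x,
\]
and $\Phi_2(y_0,k)$ in the same way. Since $\omega(t)=\int b(\tau)e^{i\tau t}\dd\tau$, it suffices to prove, uniformly in $j$, that
\begin{equation}\label{eq:app}
r^{-2d}\int_{\supp b}\iint_\Sigma|\Phi_1(x_0,\tau k_1/h)|\,|\Phi_2(y_0,\tau k_2/h)|\dd x_0\dd y_0\dd\tau\lesssim r^{d+1}.
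\end{equation}

\emph{Use of the curvature.} For fixed $x_0$ and $\tau$, substitute $k=\tau k_1/h$ for $y_0$. Then $\mathrm dy_0=(h/|\tau|)^d\dd k$ and $y_0=y_0(\tau)=\nabla u(x_0)+hk/\tau$. Now fix $x_0$ and $k$. As $Y$ is convex, the set of $\tau$ of a given sign with $y_0(\tau)\in Y$ is an interval. On this interval,
\[
\frac{\mathrm d}{\mathrm d\tau}\zeta(x_0,y_0(\tau))=-\frac1\tau\langle\nabla_y\zeta,\nabla_x\zeta\rangle(x_0,y_0(\tau))
\]
has constant sign and absolute value at least $1/(L|\tau|)$. Hence the set of $\tau\in\supp b$ with $(x_0,y_0(\tau))\in\Sigma$ has measure $O(r)$. By Plancherel's theorem,
\begin{align*}
\int_{\supp b}\iint_\Sigma|\Phi_1(x_0,\tau k_1/h)|^2\dd x_0\dd y_0\dd\tau
&\lesssim h^dr\iint|\Phi_1(x_0,k)|^2\dd k\dd x_0\\
&\lesssim h^dr\int\|\phi_1\|^2_{L^2(\B(x_0,r))}\dd x_0\lesssim h^dr^{d+1}.
\end{align*}
The same bound holds for $\Phi_2$, by symmetry. Since $h^d=r^{2d}$, the Cauchy--Schwarz inequality gives \eqref{eq:app}.
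\end{proof}

\end{document}
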